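# The Radius and the Noise Threshold of Zero Duality Gap for the Nearest Euclidean Distance Matrix with Low Embedding Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Qi and Yuan showed that the unweighted nearest Euclidean distance matrix (EDM) problem with embedding dimension at most $r$ has no Lagrangian duality gap if a certain projection, formed at a dual optimal solution, has zero diagonal. We replace this hypothesis by conditions on the data and show that they are asymptotically sharp. Consider $n$ points in a fixed dimension $r$ whose empirical distribution converges to a nondegenerate law with compact support, and which approach that support uniformly. The law determines an explicit constant $\rho$. The largest ball around the true EDM on which the gap vanishes has radius $(1+o(1))\rho\sqrt{2n}$, and so does the largest ball on which the nearest EDM is unique. Under independent Gaussian noise of standard deviation $\sigma$ on the squared distances, there is a sharp threshold at $\sigma_*=\rho\sqrt{n/(2\log n)}$. With probability tending to one, the gap is zero if $\sigma\le(1-\varepsilon)\sigma_*$, and positive if $(1+\varepsilon)\sigma_*\le\sigma\le c_0\sqrt n$ for some $c_0>0$. We also give an explicit zero-gap radius for every finite configuration of full dimension.

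**AMS subject classifications.** 90C26, 90C46, 51K05, 60B20

**Keywords:** Euclidean distance matrix, Lagrangian duality, low-rank approximation, sharp threshold.

## 1 Introduction

Fitting points in a low-dimensional space to inexact squared distances is a nonconvex problem. Its Lagrangian dual is convex and has only $n$ variables. This paper asks how inexact the distances can be before the dual stops solving the problem.

**(a) The problem.** Let $\mathcal S_h^n$ be the space of symmetric $n\times n$ matrices with zero diagonal, with the Frobenius norm $\|\cdot\|$. For $1\le r\le n-2$, let $\mathcal E^n(r)$ be the set of matrices of squared distances between $n$ points of $\mathbb R^r$. Given $D\in\mathcal S_h^n$, possibly with negative entries, we consider

$$v_p:=\min\ \|Y-D\|^2/2\quad\text{s.t.}\quad Y\in\mathcal E^n(r).\tag{1}$$

**(b) The Lagrangian dual.** Let $e$ be the vector of ones, $J:=I-ee^T/n$, and

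$$\mathcal K_+^n(r):=\{Y=Y^T: JYJ\succeq0,\ \operatorname{rank}(JYJ)\le r\}.$$

Then $-\mathcal E^n(r)=\mathcal S_h^n\cap\mathcal K_+^n(r)$. Qi and Yuan [9] dualize the constraint on the diagonal:

$$\theta(y):=-\min_{Y\in\mathcal K_+^n(r)}\big\{\|Y+D\|^2/2-y^T\operatorname{diag}(Y)\big\},\qquad v_d:=\max_y\,-\theta(y).\tag{2}$$

We write $\operatorname{gap}(D):=v_p-v_d\ge0$. Their main result [9, Thm. 4.2] states that $\operatorname{gap}(D)=0$ if, for a dual optimal $\bar y$, some projection of $-D+\operatorname{Diag}(\bar y)$ onto $\mathcal K_+^n(r)$ has zero diagonal. An eigenvalue gap at $\bar y$ guarantees this [9, Cor. 4.3]. Both conditions can be tested only after (2) has been solved.

**(c) Related work.** The approach of [9] follows that of Gao and Sun [8] for correlation matrices. Cifuentes et al. [4] prove that semidefinite relaxations of a class of nearest point problems are exact under sufficiently small noise. For phase synchronization, Bandeira, Boumal and Singer [1] proved exactness under Gaussian noise up to order $n^{1/4}$. Zhong and Boumal [15] reached order $\sqrt{n/\log n}$ by a leave-one-out argument, which we adapt in Sect. 5.1.

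For the objective in (1), recent work [6, 5, 13] shows that there are no spurious local minima for exact data once the dimension is relaxed. Those results do not address (2). We know of no earlier result that identifies the size of perturbation, deterministic or random, at which (2) ceases to be exact.

**(d) Main contributions.** For every $D$, Thm. 4.1 puts the condition of [9] in a necessary and sufficient form, by a standard saddle point argument. It also shows that when the solution has dimension exactly $r$, the eigenvalue gap is necessary for the duality gap to vanish near $D$. For every configuration of full dimension, Prop. 4.2 gives an explicit zero-gap radius.

The two main results concern a fixed $r$ and points that approximate a centered law $\mu$ with compact support $K$ (Assumption 3.2). Let $\Sigma\succ0$ be the covariance of $\mu$, let $\lambda:=\lambda_{\min}(\Sigma)$, and define $\rho>0$ by

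$$\rho^2:=\min_{x\in K,\ z\in\mathbb R^r}\Big\{4\lambda^2(1+z^T\Sigma^{-1}z)+(|x|^2-|z|^2)^2+4(x-z)^T(\Sigma-\lambda I)(x-z)\Big\}.\tag{3}$$

Thus $\rho\ge2\lambda$, with equality exactly when $0\in K$.

- **Arbitrary perturbations (Thm. 4.3).** The zero-gap radius around the true EDM is $(1+o(1))\rho\sqrt{2n}$. To first order this is also the radius within which (1) has a unique solution.
- **Gaussian noise (Thm. 5.1).** The gap appears at the noise level $\sigma_*=\rho\sqrt{n/(2\log n)}$. It is zero with high probability for $\sigma\le(1-\varepsilon)\sigma_*$, even for sub-Gaussian noise. It is positive with high probability for $(1+\varepsilon)\sigma_*\le\sigma\le c_0\sqrt n$.

For the uniform law on a unit square, $\sigma_*^2=n/(72\log n)$. For the uniform law on the unit sphere of $\mathbb R^r$, $r\ge2$, it is $\sigma_*^2=2n/(r\log n)$. At the threshold, the norm of the noise exceeds the worst-case radius by a factor of about $n/(2\sqrt{\log n})$.

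**(e) Organization of the paper.** Sect. 2 collects known facts. Sect. 3 studies the placement of one point among the others, which is the source of $\rho$. Sect. 4 treats arbitrary perturbations, Sect. 5 treats random ones, and Sect. 6 concludes.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_2$ for the spectral norm. Rows of matrices are regarded as column vectors, and $M_{HB}$ is the submatrix of $M$ with rows in $H$ and columns in $B$. The letters $C,c$ denote positive constants independent of $n$.

A *configuration* is a matrix $Z\in\mathbb R^{n\times r}$ with rows $z_i$ and $Z^Te=0$. Its EDM is $E(Z):=(|z_i-z_j|^2)_{ij}$. We call $Z$ a *minimizer* if $E(Z)$ solves (1), and we then put

$$G:=ZZ^T,\qquad S:=Z^TZ/n,\qquad R:=D-E(Z),\qquad L:=\operatorname{Diag}(Re)-R.$$

We have $Le=0$, and stationarity gives $LZ=0$. For configurations $Z,X$ and $\Delta:=ZZ^T-XX^T$, direct expansion gives the known identity (see, e.g., [14, Eq. (2.4)])

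$$\|E(Z)-E(X)\|^2=4\|\Delta\|^2+2n|\operatorname{diag}\Delta|^2+2(\operatorname{tr}\Delta)^2.\tag{4}$$

Let $\Pi(\Psi)$ be the set of projections of $\Psi$ onto $\mathcal K_+^n(r)$. Let $\Pi_+(\Psi)$ be the set of its projections onto the positive semidefinite matrices of rank at most $r$. The latter are obtained by keeping the positive parts of the $r$ largest eigenvalues in a spectral decomposition.

The minimizers in (2) form the set $\Pi(-D+\operatorname{Diag}(y))$. By [9, Props. 3.3, 4.1 and Eq. (33)], $v_d$ is attained and

$$\Pi(\Psi)=\Pi_+(J\Psi J)+\Psi-J\Psi J,\qquad\partial\theta(y)=\operatorname{diag}\operatorname{conv}\Pi(-D+\operatorname{Diag}(y)).\tag{5}$$

We use four further facts.

**(F1)** [11, Lemma 5.4] If $X$ has rank $r$, some orthogonal $O$ satisfies $\|ZO-X\|^2\le\|ZZ^T-XX^T\|^2/\big(2(\sqrt2-1)\lambda_{\min}(X^TX)\big)$.

**(F2)** [7, Thm. 4.8(6)] Let $a$ belong to a closed subset of a Euclidean space. Let $s_*$ be the supremum of those $s$ for which $a$ is the unique nearest point to $a+sv$. If $0<s_*<\infty$, then $a+s_*v$ is a limit of points with more than one nearest point.

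**(F3)** [12, Cor. 4.4.8] Let $W\in\mathcal S_h^m$ have independent entries above the diagonal, with $\mathbb E\exp(sW_{ij})\le\exp(s^2/2)$ for all $s$. Then $\|W\|_2\le C(\sqrt m+u)$ with probability at least $1-4\exp(-u^2)$.

**(F4)** [3, Thm. 5.6] A 1-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $u$ with probability at most $2\exp(-u^2/2)$.

## 3 Properties of the One-Point Problem

For an $r\times r$ matrix $S\succeq0$ and $p=(h,b)\in\mathbb R^r\times\mathbb R$, define

$$\varphi_{S,p}(z):=(|z|^2-b)^2+4z^TSz-8h^Tz.$$

Minimizing $\varphi_{S,p}$ is the squared-range localization problem of Beck, Stoica and Li [2]. The optimality conditions below are the usual trust region conditions.

**Lemma 3.1** *A point $z$ minimizes $\varphi_{S,p}$ if and only if $t:=(b-|z|^2)/2$ satisfies $(S-tI)z=h$ and $t\le\lambda_{\min}(S)$. In that case $|z|\le C(1+|p|^{1/2})$, and for all $z'$,*

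$$\varphi_{S,p}(z')-\varphi_{S,p}(z)=(|z'|^2-|z|^2)^2+4(z'-z)^T(S-tI)(z'-z).\tag{6}$$

**Proof.** The equation $(S-tI)z=h$ says that the gradient vanishes, and (6) follows from it by expansion. This proves sufficiency.

Conversely, let $z$ be a minimizer. If $z\ne0$, take $|z'|=|z|$ in (6). The multiples of such vectors $z'-z$ are dense, so $S\succeq tI$. If $z=0$, let $z'\to0$. Finally, $\varphi_{S,p}(z)\le\varphi_{S,p}(0)$ gives $|z|^3\le2|b||z|+8|h|$. □

**Assumption 3.2** *The dimension $r$ is fixed, and $\mu$ is a probability measure on $\mathbb R^r$ with mean zero, covariance $\Sigma\succ0$ and compact support $K$. For each $n$, $X$ is a configuration with rows $x_1,\dots,x_n$. As $n\to\infty$, its empirical measure converges weakly to $\mu$ and $\max_i\operatorname{dist}(x_i,K)\to0$.*

Independent samples from $\mu$, after centering, satisfy this assumption almost surely. Put

$$|p|_\Sigma^2:=4h^T\Sigma^{-1}h+b^2,\qquad\pi(x):=(\Sigma x,|x|^2),\qquad\mathcal M:=\{((\Sigma-\lambda I)z,\ |z|^2+2\lambda):z\in\mathbb R^r\}.$$

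Then $\varphi_{\Sigma,p}(x)$ equals $|\pi(x)-p|_\Sigma^2$ up to an additive constant. The set $\mathcal M$ consists of those $p$ for which $\varphi_{\Sigma,p}$ has a minimizer with $t=\lambda$. By (6), all its minimizers then have $t=\lambda$.

Applying (6) with $z'=x$ shows that the expression minimized in (3) is $|\pi(x)-p|^2_\Sigma$, where $p\in\mathcal M$ corresponds to $z$. Hence **$\rho$ is the distance between $\pi(K)$ and $\mathcal M$** in the norm $|\cdot|_\Sigma$.

We fix $(x^*,z^*)$ attaining (3), and let $p^*\in\mathcal M$ correspond to $z^*$. For $0<\varepsilon<1$, let $\mathcal C_\varepsilon$ be the compact set of points within distance $(1-\varepsilon)\rho$ of $\pi(K)$.

**Lemma 3.3** *For each $\varepsilon$ there are $\delta,C>0$ with the following property. Let $S,S'$ be within $\delta/4$ of $\Sigma$, let $p\in\mathcal C_\varepsilon$, and let $p'$ be arbitrary. Any minimizers $z$ of $\varphi_{S,p}$ and $z'$ of $\varphi_{S',p'}$ satisfy*

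$$t\le\lambda_{\min}(S)-\delta,\qquad|z'-z|\le C(|p'-p|+\|S'-S\|).$$

**Proof.** The minimizers $z$ are bounded. If no $\delta$ gave the first inequality, a limit of the conditions in Lemma 3.1 would produce a point of $\mathcal C_\varepsilon\cap\mathcal M$, and this set is empty.

Put $d:=|z'|^2-|z|^2$. Adding (6) to $\varphi_{S',p'}(z)-\varphi_{S',p'}(z')\ge0$ gives

$$d^2+4\delta|z'-z|^2\le2(b'-b)d+8(h'-h)^T(z'-z)+4(z'+z)^T(S-S')(z'-z).$$

The last term is at most $C\|S-S'\||z'-z|+2\delta|z'-z|^2$. Young's inequality completes the proof. □

**Lemma 3.4** *Let $Z$ be a minimizer for any $D\in\mathcal S_h^n$. Then $z_i$ minimizes $\varphi_{S,p_i}$, where $p_i=(h_i,b_i)$ and*

$$h_i:=-\frac1{2n}\sum_j(D_{ij}-|z_j|^2)z_j,\qquad b_i:=\frac1n\sum_j(D_{ij}-|z_j|^2).$$

*The corresponding value of $t$ is $t_i=(Re)_i/(2n)$. In particular, $t_i\le\lambda_{\min}(S)$.*

**Proof.** The point $z_i$ minimizes $\sum_{j\ne i}(D_{ij}-|z-z_j|^2)^2$ over $z$. The omitted term $j=i$ is nonnegative and vanishes at $z_i$, so it may be included. Since $\sum_jz_j=0$, the full sum is $n\varphi_{S,p_i}(z)$ plus a constant. Also $(Re)_i=n(b_i-|z_i|^2)$. □

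Under Assumption 3.2 we write $D=E(X)+2nM$, and we rotate each minimizer $Z$ to be nearest to $X$. Define

$$F:=\frac{E(X)-E(Z)}{2n},\qquad g_i:=(-(MX)_i,\ 2(Me)_i),$$

$$A:=\frac{Z^TX}n,\qquad w:=\frac1{2n}\sum_j(|z_j|^2-|x_j|^2)z_j,\qquad\beta:=\frac1n\sum_j(|x_j|^2-|z_j|^2).$$

Let $\omega:=(S,A,w,\beta)$, and let $\omega_0$ be its value at $Z=X$. The dimension of $\omega$ does not depend on $n$. Substitution gives

$$h_i=Ax_i+w-(MZ)_i,\qquad b_i=|x_i|^2+\beta+2(Me)_i,\qquad\frac L{2n}=\operatorname{Diag}(t)-M-F.\tag{7}$$

If $P_X$ is the orthogonal projector onto the span of $e$ and the columns of $X$, then

$$|g_i|_\Sigma=(2+o(1))\sqrt n\,|P_XM_i|.\tag{8}$$

**Lemma 3.5** *Suppose that Assumption 3.2 holds and $\|M\|_2\le\tau\to0$. Every minimizer satisfies*

$$\|F\|\le C\tau,\qquad\|Z-X\|\le C\tau\sqrt n,\qquad|\omega-\omega_0|\le C\tau,$$

*and, uniformly in $i$,*

$$p_i=\pi(x_i)+g_i-\big((M(Z-X))_i,0\big)+o(1).\tag{9}$$

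*If all $p_i$ lie in a fixed $\mathcal C_\varepsilon$, then $\lambda_{\max}(L)<2n\lambda_{\min}(S)$ for large $n$.*

**Proof.** Optimality gives $\|M+F\|\le\|M\|$. Since $\operatorname{rank}F\le2r+2$, we obtain $\|F\|^2\le2\tau\sqrt{2r+2}\,\|F\|$. By (4),

$$\|G-XX^T\|\le C\tau n,\qquad|\operatorname{diag}(G-XX^T)|\le C\tau\sqrt n.$$

The bounds on $Z-X$ and $\omega$ follow from (F1) and the Cauchy–Schwarz inequality. Then (7) gives (9). For the last claim, Lemma 3.3 gives $t_i\le\lambda_{\min}(S)-\delta$ for all $i$, while $\|M+F\|_2\to0$ in (7). □

## 4 The Zero-Gap Region

**Theorem 4.1** *Let $D\in\mathcal S_h^n$, let $Z$ be any minimizer, and put $a:=2n\lambda_{\min}(S)$.*

*(i) $\operatorname{gap}(D)=0$ if and only if $\lambda_{\max}(L)\le a$. In that case $\bar y=Re$ is the only dual optimal solution.*

*(ii) If $\lambda_{\max}(L)<a$, then $E(Z)$ is the only solution of (1), $\Pi(-D+\operatorname{Diag}(\bar y))=\{-E(Z)\}$, and the gap vanishes near $D$.*

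*(iii) If $\lambda_{\max}(L)=a>0$, then $D$ is a limit of matrices in $\mathcal S_h^n$ with positive gap.*

**Proof.** (i) If the gap is zero and $y$ is dual optimal, then $-E(Z)$ attains the minimum in (2). Thus $-E(Z)\in\Pi(\Psi)$, where $\Psi:=-D+\operatorname{Diag}(y)$. Conversely, this inclusion for some $y$ gives zero gap by weak duality.

Now $\Psi+E(Z)=\operatorname{Diag}(y)-R$ and $-JE(Z)J=2G$. By (5), the inclusion holds if and only if

$$(\operatorname{Diag}(y)-R)e=0\quad\text{and}\quad2G\in\Pi_+(J\Psi J).$$

The first condition says $y=Re$, and then $J\Psi J=2G+L$. Since $LG=0$, the second says $\lambda_{\max}(L)\le a$.

(ii) Here $\Pi_+(2G+L)$ is a singleton, and the negative of every solution lies in $\Pi(\Psi)$. Solutions for nearby data therefore converge to $E(Z)$, so the strict inequality persists.

(iii) Choose unit vectors $v,u$ with $2Gv=av$ and $Lu=au$. They are orthogonal to each other and to $e$. Let $V$ be their span.

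Call a plane in $e^\perp$ *good* if $\operatorname{diag}$ is injective on the symmetric matrices with range in that plane. The plane $V_0$ of vectors in $e^\perp$ supported on the first three coordinates is good. Choose a skew-symmetric $\Omega$ with $\Omega e=0$ and $\exp(\Omega)V=V_0$, and put $O_s:=\exp(s\Omega)$. The plane $O_sV$ is good exactly when a Gram determinant is nonzero. This determinant is analytic in $s$ and nonzero at $s=1$, so $O_sV$ is good for all small $s>0$.

Let $P$ be the orthogonal projector onto the range of $G$, and set

$$\Theta_s:=O_s\big(2G+L+s(P-vv^T)-s(J-P-uu^T)\big)O_s^T.$$

This matrix annihilates $e$ and has exactly $r-1$ eigenvalues above $a$. Its eigenspace for $a$ is $O_sV$. Let $\Theta_s^0$ be its spectral part above $a$. Then $\Pi_+(\Theta_s)$ consists of the matrices $\Theta_s^0+a\xi\xi^T$ with $\xi\in O_sV$ and $|\xi|=1$. Define

$$f_s:=\operatorname{diag}\big(\Theta_s^0+aO_s((1-s)vv^T+suu^T)O_s^T\big),\qquad\Psi_s:=\Theta_s-(f_se^T+ef_s^T)/2.$$

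By (5), the diagonals of the elements of $\Pi(\Psi_s)$ are the vectors $\operatorname{diag}(\Theta_s^0+a\xi\xi^T)-f_s$. Their convex hull contains $0$. None of them is $0$, because $O_sV$ is good and $(1-s)vv^T+suu^T$ has rank two.

Put $y_s:=\operatorname{diag}(\Psi_s)$ and $D_s:=\operatorname{Diag}(y_s)-\Psi_s$. By (5), $y_s$ is dual optimal for $D_s$. The proof of (i) then shows that $\operatorname{gap}(D_s)>0$. As $s\to0$, we have $\Psi_s\to L-E(Z)=-D+\operatorname{Diag}(Re)$, so $D_s\to D$. □

For a configuration $X$, let $\operatorname{rad}_{\rm gap}(X)$ be the distance from $E(X)$ to the set of $D$ with positive gap. Let $\operatorname{rad}_{\rm uni}(X)$ be its distance to the set of $D$ for which (1) has several solutions.

**Proposition 4.2** *For all $1\le r\le n-2$ and every configuration $X$,*

$$\frac{\lambda_{\min}(X^TX)}{1+\sqrt{(n+2)/8}}\le\operatorname{rad}_{\rm gap}(X)\le\operatorname{rad}_{\rm uni}(X).$$

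**Proof.** Put $\delta:=\|D-E(X)\|$. A minimizer has $\|R\|\le\delta$, so (4) gives $\|G-XX^T\|\le\delta$. Hence $a\ge2(\lambda_{\min}(X^TX)-\delta)$.

For a unit vector $u\perp e$, we have $\sum_iu_i^4\le\max_iu_i^2\le1-1/n$. Thus $\|E(u)\|^2\le2n+4$ by (4), and

$$u^TLu=\langle R,E(u)\rangle/2\le\delta\sqrt{(n+2)/2}.$$

If $\delta$ is below the stated bound, Thm. 4.1(ii) applies.

For the second inequality, suppose that $D$ has several solutions and zero gap. Then $\Pi_+(2G+L)$ is not a singleton, which forces $\lambda_{\max}(L)=a>0$. Now apply Thm. 4.1(iii). □

The next theorem shows that the lower bound is asymptotically sharp when $0\in K$, and gives the sharp constant for every $K$.

**Theorem 4.3** *Under Assumption 3.2, both $\operatorname{rad}_{\rm gap}(X)$ and $\operatorname{rad}_{\rm uni}(X)$ equal $(1+o(1))\rho\sqrt{2n}$.*

**Proof.** Suppose that $\|D-E(X)\|\le(1-\varepsilon)\rho\sqrt{2n}$. Then $\|M\|_2=O(n^{-1/2})$, and Lemma 3.5 gives $\|M(Z-X)\|=o(1)$. Since $|M_i|^2\le\|M\|^2/2$, (8) gives $|g_i|_\Sigma\le(1-\varepsilon+o(1))\rho$. By (9), all $p_i$ lie in $\mathcal C_{\varepsilon/2}$ for large $n$. Lemma 3.5 and Thm. 4.1 give zero gap.

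It remains to bound $\operatorname{rad}_{\rm uni}$ from above. Choose $i=i(n)$ with $x_i\to x^*$, and write $p^*-\pi(x^*)=(h^\circ,b^\circ)$. Put

$$M_{ij}=M_{ji}:=(b^\circ-2x_j^T\Sigma^{-1}h^\circ)/(2n)\quad(j\ne i),$$

and let all other entries of $M$ be zero. Then

$$\|D-E(X)\|=(1+o(1))\rho\sqrt{2n},\qquad g_i\to(h^\circ,b^\circ).$$

By (9), $p_i\to p^*$. Every limit point of $z_i$ therefore minimizes $\varphi_{\Sigma,p^*}$, and so $t_i\to\lambda$.

Consider the ray $E(Z)+sR$. For $0\le s<1$, its unique nearest point in $\mathcal E^n(r)$ is $E(Z)$. By Lemma 3.4, $E(Z)$ is not a nearest point once $st_i>\lambda_{\min}(S)$. Hence $1\le s_*\le1+o(1)$ in (F2). As $\|R\|=O(\sqrt n)$, there are matrices with several solutions within distance $o(\sqrt n)$ of $D$. □

## 5 The Noise Threshold

Let $D=E(X)+\sigma W$, where $W\in\mathcal S_h^n$ has independent entries above the diagonal. For standard Gaussian entries, (1) is the maximum likelihood problem.

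**Theorem 5.1** *Suppose that Assumption 3.2 holds. Fix $0<\varepsilon<1$ and put $\sigma_*:=\rho\sqrt{n/(2\log n)}$.*

*(i) Suppose that $\mathbb E\exp(sW_{ij})\le\exp(s^2/2)$ for all $s$, and $0\le\sigma\le(1-\varepsilon)\sigma_*$. With probability tending to one, $\operatorname{gap}(D)=0$ and the conclusions of Thm. 4.1(ii) hold.*

*(ii) Suppose that the entries are standard Gaussian. There is $c_0>0$, depending on $\varepsilon$ and the sequence of configurations, such that for all large $n$,*

$$\mathbb P(\operatorname{gap}(D)=0)\le1/n\qquad\text{whenever}\quad(1+\varepsilon)\sigma_*\le\sigma\le c_0\sqrt n.$$

Throughout the proof we put $\kappa:=\sigma^2/(4n)$, so that $M=\sqrt{\kappa/n}\,W$.

### 5.1 Below the Threshold

**Proof of Theorem 5.1(i).** Here $\kappa\le C/\log n$. By (F3), with probability tending to one, $\|M\|_2\le\tau:=C/\sqrt{\log n}$.

Fix $\eta>0$. A sufficiently fine net of the unit sphere in the range of $P_X$ has bounded size. The sub-Gaussian tail bound on this net gives

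$$\mathbb P\big(|P_XW_i|>(1+\eta)\sqrt{2\log n}\big)\le C_\eta n^{-1-\eta}.$$

By (8), with probability tending to one,

$$\max_i|g_i|_\Sigma\le(1-\varepsilon/2)\rho.\tag{10}$$

We must control the remaining term in (9).

**(a) An auxiliary fixed point.** By Lemma 3.3, the minimizer of $\varphi_{S,p}$ is a Lipschitz function of $(S,p)$ for $S$ near $\Sigma$ and $p\in\mathcal C_{\varepsilon/4}$. Extend it to a bounded Lipschitz function $\Phi$ on the whole space.

Now regard $\omega$ as a free parameter in the ball $|\omega-\omega_0|\le C\tau$ of Lemma 3.5. For $\|M\|_2\le\tau$, define a map on $\mathbb R^{n\times r}$ by

$$\mathcal F_{\omega,M}(U)_i:=\Phi\big(S,\ Ax_i+w-(MU)_i,\ |x_i|^2+\beta+2(Me)_i\big).$$

For large $n$ this is a contraction with constant $1/2$. Its fixed point $U(\omega,M)$ has bounded rows, and $U(\omega_0,0)=X$. The distance from any $U$ to the fixed point is at most $2\|\mathcal F_{\omega,M}(U)-U\|$. Hence

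$$\|U(\omega,M)-X\|\le C\tau\sqrt n,\qquad\|U(\omega,M)-U(\omega',M)\|\le C\sqrt n\,|\omega-\omega'|.\tag{11}$$

**(b) Leaving one point out.** Let $M^{(i)}$ be $M$ with row and column $i$ set to zero, so that $\|M^{(i)}\|_2\le\|M\|_2$. Put $U^{(i)}:=U(\omega,M^{(i)})$ if $\|M^{(i)}\|_2\le\tau$, and $U^{(i)}:=X$ otherwise.

For fixed $\omega$, the matrix $U^{(i)}$ is independent of $M_i$. By (11), each coordinate of $(M(U^{(i)}-X))_i$ is conditionally sub-Gaussian with variance parameter at most $C\kappa\tau^2\le C/\log^2n$. Therefore

$$|(M(U^{(i)}-X))_i|\le(\log n)^{-1/4}\tag{12}$$

except with probability $C\exp(-c\log^{3/2}n)$. With probability tending to one, (12) holds for all $i$ and all $\omega$ in a $1/n$-net of polynomial size. Then (10) and (12) give

$$\|U(\omega,M)-U^{(i)}\|\le C\big(\|(M-M^{(i)})U^{(i)}\|+|(M-M^{(i)})e|\big)\le C.$$

Indeed, row $i$ contributes a bounded amount and the other rows contribute $O(\tau)$. It follows that

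$$\max_i|(M(U(\omega,M)-X))_i|=o(1)$$

on the net, and by (11) on the whole ball. Together with (10), this shows that all the arguments $p$ of $\Phi$ at the fixed point lie in $\mathcal C_{\varepsilon/4}$.

**(c) Identification.** Let $Z$ be a minimizer, let $\omega$ be its parameter, and put $U:=U(\omega,M)$. By (b), row $u_i$ minimizes $\varphi_{S,p}$ for a point $p\in\mathcal C_{\varepsilon/4}$. By (7), $|p-p_i|=|(M(Z-U))_i|$. Lemmas 3.3 and 3.4 give

$$\|Z-U\|\le C\tau\|Z-U\|.$$

Thus $Z=U$, and all $p_i$ lie in $\mathcal C_{\varepsilon/4}$. Lemma 3.5 and Thm. 4.1(ii) complete the proof. □

### 5.2 Above the Threshold

It suffices to prove the bound $1/n$, for large $n$, along every sequence with $(1+\varepsilon)\sigma_*\le\sigma=o(\sqrt n)$. Indeed, if no $c_0$ worked, counterexamples for $c_0=1,1/2,1/3,\dots$ with increasing $n$ would form a subsequence of such a sequence. We therefore assume that

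$$c/\log n\le\kappa\to0.$$

We will show that zero gap excludes a small set of values for a statistic of each row, and that this set is almost unaffected by changes in a few other rows. All estimates are uniform in the matrices and indices involved. They may depend on a fixed integer $k$, chosen at the end.

**(a) A typical set of noise matrices.** Define

$$Q_j:=(\Sigma+x_jx_j^T)^{-1},\qquad\chi:=\int(\Sigma+xx^T)^{-1}d\mu(x),\qquad\ell:=\lfloor\kappa^{3/2}n\rfloor.$$

Since $\Sigma\succ0$, the matrix

$$\Sigma^{-1}-\chi=\int\frac{\Sigma^{-1}xx^T\Sigma^{-1}}{1+x^T\Sigma^{-1}x}\,d\mu(x)$$

is positive definite. Hence there is $\gamma>0$ with

$$\chi\preceq(\lambda^{-1}-2\gamma)I.\tag{13}$$

**Lemma 5.2** *With probability $1-o(1/n)$, $M$ belongs to a set $\mathcal G$ on which the following hold.*

*(G1) $\|M\|_2\le C\sqrt\kappa$, $\ \sum_i|g_i|^4\le C\kappa^2n$, and $\min_i|M_i|^2\ge(1-o(1))\kappa$.*

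*(G2) $\|M_{HH}\|_2=o(\kappa)$ for all $H$ with $|H|\le\ell$.*

*(G3) For all $U\in\mathbb R^{n\times r}$ with at most $\ell$ nonzero rows,*

$$\Big|\sum_j(MU)_j^TQ_j(MU)_j-\kappa\sum_iu_i^T\chi u_i\Big|\le o(\kappa)\|U\|^2.$$

**Proof.** The first bound in (G1) is (F3). The function $(\sum_i|g_i|^4)^{1/4}$ is $C\sqrt\kappa$-Lipschitz in $W$ and has mean at most $C\sqrt\kappa\,n^{1/4}$. Apply (F4) to it and to each $|W_i|$.

There are at most $\exp(C\ell\log(1/\kappa))$ sets of size $\ell$. A union bound in (F3) gives $\|M_{HH}\|_2\le C\kappa^{5/4}\sqrt{\log(1/\kappa)}$, which proves (G2).

For (G3), fix $U$ with $\|U\|=1$ and put $\psi:=\big(\sum_j(WU)_j^TQ_j(WU)_j\big)^{1/2}$. This function is $C$-Lipschitz in $W$, and

$$\mathbb E\psi^2=\sum_j\sum_{i\ne j}u_i^TQ_ju_i=n\Big(\sum_iu_i^T\chi u_i+o(1)\Big).$$

By (F4), $|\psi-(\mathbb E\psi^2)^{1/2}|\le\sqrt{\kappa n}$ except with probability $2\exp(-c\kappa n)$. For each support, take a $1/4$-net of the unit sphere with at most $9^{r\ell}$ points. The norm of a quadratic form is at most twice its maximum absolute value on such a net. The union bound applies because $\ell\log(1/\kappa)=o(\kappa n)$. □

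For each $M$, select one minimizer $Z$. We take the selection to be semialgebraic, so that all sets below are measurable. Put $\eta:=\kappa^{1/10}$, and call $j$ *regular* for $M$ if

$$|g_j|\le\eta\quad\text{and}\quad|(M(Z-X))_j|\le\eta.$$

On $\mathcal G$, Lemma 3.5 gives $\|M(Z-X)\|^2\le C\kappa^2n$. By (G1), at most $C\kappa^{8/5}n=o(\ell)$ indices are irregular. By (9) and Lemma 3.3,

$$p_j=\pi(x_j)+o(1),\qquad z_j=x_j+o(1),\qquad t_j=o(1)\qquad\text{for regular }j.\tag{14}$$

For every $j$ we have $|p_j|\le C\sqrt n$, so $|z_j|\le Cn^{1/4}$ by Lemma 3.1.

**(b) Two consequences of zero gap.**

**Lemma 5.3** *If $M\in\mathcal G$ and the gap is zero, then for large $n$,*

$$S-t_iI-\kappa\chi\succeq\gamma\kappa I\qquad\text{for all }i.$$

**Proof.** The claim is immediate if $t_i<0$. Otherwise, $|z_i|^2\le b_i\le Cn^{1/4}$ by (7) and (G1).

Let $B$ be the set of regular indices other than $i$, and put $N:=L/(2n)$. Thm. 4.1(i) gives $N\preceq\lambda_{\min}(S)I$. By (7) and (14), $\|N_{BB}\|_2=o(1)$. A Schur complement therefore gives

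$$\lambda_{\min}(S)-t_i\ge(1-o(1))|N_{Bi}|^2/\lambda.$$

Here $N_{Bi}=-M_{Bi}-F_{Bi}$. By (G1) and (G2), $|M_{Bi}|^2\ge(1-o(1))\kappa$. For $j\in B$ we have $|F_{ji}|\le C(1+|z_i|^2)/n$, so $|F_{Bi}|\le Cn^{-1/4}=o(\sqrt\kappa)$. Thus

$$\lambda_{\min}(S)-t_i\ge(1-o(1))\kappa/\lambda,$$

and (13) gives the claim. □

The term $\kappa\chi z_i$ below accounts for the response of the other points to point $i$. It is analogous to the reaction term of Thouless, Anderson and Palmer [10]. Primes denote quantities belonging to $M'$.

**Lemma 5.4** *Let $M,M'\in\mathcal G$ both have zero gap, with $|\omega-\omega'|=O(1/n)$. Suppose that $M'-M$ has entries $O(1/n)$ and vanishes outside the rows and columns of a set $T$ with $|T|\le2k$. Suppose also that each index in $T$ is regular for $M$ or for $M'$. Then, for $i\in T$, $z_i'=O(1)$ and*

$$(M'Z')_i+\kappa\chi z_i'=(M'Z)_i+\kappa\chi z_i+o(\kappa).$$

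**Proof.** Put $U:=Z'-Z$ and $d_j:=t_j'-t_j$. A bar denotes the average of a primed and an unprimed quantity. Subtract the two copies of the equations $(S-t_jI)z_j=h_j$ and $2t_j+|z_j|^2=b_j$. By (7),

$$(\bar S-\bar t_jI)u_j-d_j\bar z_j+(M'U)_j=a_j,\qquad d_j+\bar z_j^Tu_j=f_j,\tag{15}$$

where $f_j:=(b_j'-b_j)/2$ and

$$a_j:=(A'-A)x_j+w'-w-(S'-S)\bar z_j-((M'-M)Z)_j.$$

Using $|z_l|\le Cn^{1/4}$ for $l\in T$, we obtain

$$\sum_{j\notin T}(|a_j|^2+f_j^2)=O(n^{-1/2})=o(\kappa^4).\tag{16}$$

Let $H$ consist of $T$ and all indices irregular for $M$ or $M'$. Then $|H|\le\ell$. Let $B$ be its complement. For $j\in B$, eliminating $d_j$ from (15) gives

$$(\bar S-\bar t_jI+\bar z_j\bar z_j^T)u_j+(M'U)_j=a_j+f_j\bar z_j.$$

By (14), the matrix on the left is $Q_j^{-1}+o(1)$. Also $\|M'\|_2\le C\sqrt\kappa=o(1)$. Solving this system for $U_B$ gives

$$u_j=-Q_j(M'_{BH}U_H)_j\qquad(j\in B),$$

up to an error of total norm $o(\sqrt\kappa)\|U_H\|+O(n^{-1/4})$.

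Substitute this into $(M'U)_H=M'_{HH}U_H+M'_{HB}U_B$. By (G2), the first term is negligible, and the indices $j\in H$ contribute only $o(\kappa^2)\|U_H\|^2$ to the first sum in (G3). Hence (G3) shows that the vectors $\xi_j:=(M'U)_j+\kappa\chi u_j$ satisfy

$$\Big(\sum_{j\in H}|\xi_j|^2\Big)^{1/2}\le o(\kappa)(1+\|U_H\|).\tag{17}$$

It remains to prove that $\|U_H\|=O(1)$. For $j\in H\setminus T$, multiply the first equation in (15) by $u_j$ and use the second. Lemma 5.3, applied to both matrices, gives

$$\gamma\kappa|u_j|^2+d_j^2\le(|a_j|+|\xi_j|)|u_j|+|f_j||d_j|.$$

Thus $|u_j|\le C(|a_j|+|\xi_j|+|f_j|)/\kappa$. By (16) and (17),

$$\|U_{H\setminus T}\|\le o(1)(1+\|U_H\|).$$

For $j\in T$, one of $p_j,p_j'$ is bounded by (14). By (7) and (17),

$$|p_j'-p_j|\le C+|(M'U)_j|\le C+C\kappa\|U_H\|.$$

Lemma 3.1 then gives $|z_j|+|z_j'|\le C+C\kappa\|U_H\|$. Together these estimates give $\|U_H\|=O(1)$, and hence $z_i'=O(1)$ for $i\in T$. Finally, (17) gives $\xi_i=o(\kappa)$. □

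**(c) Proof of Theorem 5.1(ii).** We use a switching argument: we alter $k$ rows and compare the probabilities of the resulting sets.

*Coordinates.* Fix a small $\delta>0$. Since $x^*\in K$ and $\kappa\to0$, we can choose a set $\mathcal I$ of $m:=\lceil\sqrt\kappa\,n\rceil$ indices with $|x_i-x^*|\le\delta$. Put $v_j:=(-x_j,2)\in\mathbb R^{r+1}$ and

$$\Gamma:=\sum_{j\notin\mathcal I}v_jv_j^T=n\big(\operatorname{Diag}(\Sigma,4)+o(1)\big),\qquad\zeta_i:=\sum_{j\notin\mathcal I}M_{ij}v_j\quad(i\in\mathcal I).$$

The $\zeta_i$ are independent $N(0,\kappa\Gamma/n)$ vectors. They are independent of the residuals $M_{ij}-v_j^T\Gamma^{-1}\zeta_i$ for $i\in\mathcal I$, $j\notin\mathcal I$, and of the entries outside this block and its transpose. Condition on these remaining variables. Then $M$ is a function of $\zeta=(\zeta_i)_{i\in\mathcal I}$. A bounded change in $\zeta_i$ alters only the entries $M_{ij}=M_{ji}$ with $j\notin\mathcal I$, each by $O(1/n)$.

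On $\mathcal G$, the parameter $\omega$ is bounded. Cover its range by $O(n^d)$ cubes of side $1/n$, where $d:=2r^2+r+1$. Fix one cube. Let $\mathcal A$ be the set of $\zeta$ for which $M\in\mathcal G$, the gap is zero, and $\omega$ lies in that cube.

For $\zeta\in\mathcal A$, call $i\in\mathcal I$ *admissible* if it is regular and $|\zeta_i|\le\eta$. By (G1), $\sum_i|\zeta_i|^2\le C\kappa n$. At most $C\kappa^{4/5}n=o(m)$ indices therefore fail to be admissible, and at least $m/2$ are admissible.

*The excluded sets.* Let $\zeta\in\mathcal A$, and let $i$ be admissible. For $u\in\mathbb R^{r+1}$, let $M^u$ be the matrix obtained by replacing $\zeta_i$ with $u$. Keeping $Z$ and $\omega$ fixed, define

$$q_i(u):=\big(Ax_i+w-(M^uZ)_i-\kappa\chi z_i,\ \ |x_i|^2+\beta+2(M^ue)_i\big).$$

This map is affine. Its linear part is $I+o(1)$, because $\|Z-X\|=o(\sqrt n)$. By (14), $q_i(\zeta_i)=\pi(x_i)+o(1)$. Put $\tilde S:=S-\kappa\chi$, $\tilde\lambda:=\lambda_{\min}(\tilde S)$, and

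$$q^*:=\big((\tilde S-\tilde\lambda I)z^*,\ |z^*|^2+2\tilde\lambda+\delta\big),\qquad\mathcal H_i(\zeta):=\{u:|q_i(u)-q^*|\le\kappa^2\}.$$

We have $q^*=p^*+(0,\delta)+o(1)$. Hence $\mathcal H_i(\zeta)$ has volume at least $c\kappa^{2r+2}$ and lies within $C\delta$ of $p^*-\pi(x^*)$. Choose $\delta$ so small that $|u|_\Sigma^2\le(1+\varepsilon)\rho^2$ on this set.

The density of $\zeta_i$ at $u$ is at least $\exp(-(1+o(1))|u|_\Sigma^2/(8\kappa))$, and $8\kappa\ge(1+\varepsilon)^2\rho^2/\log n$. Thus the Gaussian measure of $\mathcal H_i(\zeta)$ is at least a number

$$\nu_n=n^{-1/(1+\varepsilon)-o(1)}.$$

In particular, $m\nu_n\ge n^\alpha$ for large $n$, where $\alpha:=\varepsilon/(2+2\varepsilon)$.

*Switching.* For $T\subset\mathcal I$ with $|T|=k$, let $\mathcal A_T$ be the set of $\zeta\in\mathcal A$ for which every index in $T$ is admissible. Let $\mathcal B_T$ be the set of vectors obtained from some $\zeta\in\mathcal A_T$ by replacing each $\zeta_i$, $i\in T$, with a point of $\mathcal H_i(\zeta)$.

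Fix the coordinates outside $T$. If the resulting section of $\mathcal A_T$ is nonempty, the section of $\mathcal B_T$ has measure at least $\nu_n^k$. Fubini's theorem gives

$$\mathbb P(\mathcal B_T)\ge\nu_n^k\,\mathbb P(\mathcal A_T).\tag{18}$$

We claim that the sets $\mathcal B_T$ are pairwise disjoint. Suppose that a vector arises both from $\zeta\in\mathcal A_T$ and from $\zeta'\in\mathcal A_{T'}$, where $T\ne T'$. Then $\zeta$ and $\zeta'$ agree outside $T\cup T'$, and both are bounded on $T\cup T'$. So Lemma 5.4 applies with the set $T\cup T'$.

Choose $i\in T\setminus T'$. Then $\zeta_i'\in\mathcal H_i(\zeta)$, and row $i$ of $M'$ equals row $i$ of $M^{\zeta_i'}$. By (7), Lemma 5.4 and $|\omega-\omega'|=O(1/n)$,

$$\big((\tilde S-t_i'I)z_i',\ |z_i'|^2+2t_i'\big)=q_i(\zeta_i')+o(\kappa)=q^*+o(\kappa).\tag{19}$$

Lemma 5.3 gives $\tilde\lambda-t_i'\ge\gamma\kappa/2$. The first component of (19) then gives

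$$z_i'=(\tilde S-t_i'I)^{-1}(\tilde S-\tilde\lambda I)z^*+o(1),$$

so $|z_i'|\le|z^*|+o(1)$. Consequently

$$|z_i'|^2+2t_i'\le|z^*|^2+2\tilde\lambda+o(1).$$

This contradicts the second component of (19), because $\delta>0$ is fixed. The claim follows.

Summing (18) over $T$ now gives

$$1\ge\sum_T\mathbb P(\mathcal B_T)\ge\nu_n^k\binom{\lceil m/2\rceil}k\mathbb P(\mathcal A)\ge c\,n^{k\alpha}\,\mathbb P(\mathcal A).$$

Sum over the cubes and remove the conditioning. We obtain

$$\mathbb P(\operatorname{gap}(D)=0)\le o(1/n)+O(n^{d-k\alpha}).$$

Any $k>(d+1)/\alpha$ completes the proof. □

**Remark.** Prop. 5.4 of [9] derives zero gap from the stationarity condition (60) of that paper, which might seem to conflict with Thm. 5.1(ii). In that condition, however, the penalty subgradient has the sign opposite to the one in the first-order condition of the penalty problem. We make no use of that proposition.

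## 6 Conclusion

Under Assumption 3.2, the single constant $\rho$ determines both the worst-case radius and the Gaussian threshold for exactness of the dual (2). It measures how far the data of one point must move before the placement of that point among the others can become ambiguous.

We have not proved that the gap stays positive for $\sigma>c_0\sqrt n$, or that it is positive above the threshold for non-Gaussian noise. Problems with weights or missing distances are also not covered.
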